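\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newtheorem{fact}[definition]{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ward}{\mathrm{Ward}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Ward's Method Is a Constant-Factor Approximation\\ in Three Dimensions but Not in Fourteen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ward's method has been a standard tool for hierarchical clustering since 1963. It repeatedly merges the two sets whose union increases the $K$-means cost the least. It is known to be within a constant factor of the optimum on the line, and to lose a factor exponential in the dimension. This leaves a basic question:
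\begin{center}
Is Ward's method a constant-factor approximation in a fixed dimension?
\end{center}
We show that the answer depends on the dimension. In the plane and in three-dimensional space, every level of the hierarchy is within an absolute constant factor of the optimum, with no assumption on the data. In dimension $14$, the factor can be $\Omega(K^{0.378})$. We then ask:
\begin{center}
How large can the factor be?
\end{center}
In every fixed dimension it is $O(K^{\xi})$ for every $\xi>\log_2(3/2)\approx 0.585$, and the number $\log_2(3/2)$ cannot be lowered. If $1\%$ more sets are allowed, the factor is constant in every fixed dimension.

The dependence on the dimension comes from two competing exponents. A set that the method keeps in error must branch, when traced backward, with exponent at least $\log_3 2$. The space $\RR^d$ has room only for exponent $d/(d+2)$, and this is smaller exactly when $d\le 3$.
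\end{abstract}

\section{Introduction}

A clustering algorithm either returns one partition of the data points or returns a hierarchy, which contains a partition into $K$ sets for every $K$. For points in a Euclidean space, the usual measure of a partition is its $K$-means cost, the sum of the squared distances from the points to the centroids of their sets. Much is known about minimizing this cost for a single $K$. Local search gives approximation schemes in every fixed dimension \cite{CKM,FRS}, and the ratio $11/3+\varepsilon$ can be achieved in arbitrary dimension \cite{Byrka}. There are also algorithms designed to produce hierarchies that are within a constant factor of the optimum at all levels, for several center-based objectives \cite{DL,Plaxton,LNRW}.

The hierarchies used in practice, however, are mostly built by greedy agglomeration. For the diameter objective, the greedy rule is complete linkage. Ackermann et al. \cite{ABKS} proved that it is an $O(\log K)$-approximation in every fixed dimension, and Gro{\ss}wendt and R\"oglin \cite{GR} improved this to a constant. For the $K$-means cost, the greedy rule is Ward's method \cite{Ward}. The work closest to ours is its analysis by Gro{\ss}wendt, R\"oglin and Schmidt \cite{GRS}, who proved that
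\begin{description}
\item[(i)] Ward's method is a $2$-approximation if the optimal partition is well separated;
\item[(ii)] its ratio in $\RR^d$ can be $\Omega((3/2)^d)$;
\item[(iii)] its ratio on the line is bounded by a constant.
\end{description}
The lower bound in (ii) is a constant once $d$ is fixed, so these results are consistent with Ward's method behaving like complete linkage. To our knowledge, no guarantee for arbitrary data was known even in the plane.

A related question arises in the theory of Chang, Liao, Chen and Liou \cite{CLCL}. They describe a data set by a cohesion measure, give an agglomerative algorithm for the modularity, and give the partitional $K$-sets algorithm for the normalized modularity. They ask for performance guarantees for the normalized modularity. For positive semi-definite kernels, maximizing it is the same as minimizing the $K$-means cost, and greedy agglomeration for it is Ward's method. We recall this connection in Section \ref{sec:ward}.

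Our first question is the following:
\begin{center}
Is Ward's method a constant-factor approximation in a fixed dimension?
\end{center}
In Section \ref{sec:shape}, we study the sets that the method builds. We show in Theorem \ref{thm:solid} that for $d\le3$ each of them contains a sizeable part that is not {\em hollow}. In Section \ref{sec:guarantee}, we use these parts to compare the sets with the optimal centers. This leads to Theorem \ref{thm:main}: for $d\le 3$, Ward's method is a constant-factor approximation for all $K$ simultaneously. In Section \ref{sec:lower}, we show that this statement is false for $d\ge14$.

Our second question is the following:
\begin{center}
How large can the factor be?
\end{center}
Theorem \ref{thm:all} gives the upper bound $O(K^{\xi})$ for every fixed $d$ and every $\xi>\log_2(3/2)$. Theorem \ref{thm:lower} shows that every exponent below $\log_2(3/2)$ is attained in some fixed dimension.

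Our constants are large and we do not optimize them. We also do not decide whether the ratio is bounded for $4\le d\le 13$. Table \ref{tab:notation} collects the notation, and the proofs are in the appendices.

\begin{table}[ht]
\centering
\caption{List of Notations\label{tab:notation}}
\begin{tabular}{|l|l|}
\hline
$\Omega$, $n$, $d$ & The data points, their number, and the dimension\\
$c_S$ & The centroid of a set $S$\\
$W(S)=\sum_{x\in S}\|x-c_S\|^2$ & The cost of $S$\\
$\ell(S)=\frac1{|S|}\sum_{x\in S}\|x-c_S\|$ & The spread of $S$\\
$r_t(S)=\sqrt{t/|S|}$ & The radius of $S$ at height $t$\\
$t_m$, $w_m$ & The height of a merge $m$ and the size of its smaller part\\
$\cM(A)$ & The merges that build $A$ from single points\\
$\cP_t$, $\cP_t(A)$ & The partition after all merges of height less than $t$, and its members inside $A$\\
$\Ward_K$, $\OPT_K$ & The cost of Ward's partition into $K$ sets, and the optimal cost\\
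$q=d/(d+2)$, $\kappa=1/(2d+2)$ & Two packing exponents\\
\hline
\end{tabular}
\end{table}

\section{Greedy agglomeration for the normalized modularity}
\label{sec:ward}

\subsection{Ward's method}

Let $\Omega$ consist of $n$ data points in $\RR^d$. Different data points may have the same location. The cost of a partition $S_1,\ldots,S_K$ is $\sum_k W(S_k)$, and $\OPT_K$ is the minimum of this cost.

With the dissimilarity $\frac12\|x-y\|^2$, the formula for the cohesion measure in \cite{CLCL} gives $\gamma(x,y)=\langle x-c_\Omega,y-c_\Omega\rangle$. This dissimilarity is not a metric. It corresponds to the kernel setting discussed in \cite{CLCL}, and every positive semi-definite matrix with zero row sums and rank at most $d$ arises in this way. Writing $\gamma(S,S)=\sum_{x,y\in S}\gamma(x,y)$, the normalized modularity is
$$\sum_{k=1}^K\frac{\gamma(S_k,S_k)}{|S_k|}=W(\Omega)-\sum_{k=1}^K W(S_k).$$
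Merging two sets $A$ and $B$ therefore lowers the normalized modularity, and raises the cost, by
\begin{equation}
\label{eq:D}
D(A,B)=W(A\cup B)-W(A)-W(B)=\frac{|A||B|}{|A|+|B|}\,\|c_A-c_B\|^2 .
\end{equation}
Algorithm \ref{alg:ward} always performs a cheapest merge. All our results hold for every way of breaking ties.

\begin{algorithm}[t]
\KwIn{A data set $\Omega$ of $n$ points in $\RR^d$.}
\KwOut{A partition of $\Omega$ into $K$ sets for each $K=n,n-1,\ldots,1$.}
Record the partition into single points\;
\While{there are at least two sets}{
Choose two sets $A\ne B$ that minimize $D(A,B)$\;
Replace them by $A\cup B$ and record the new partition\;
}
\caption{Ward's Method}
\label{alg:ward}
\end{algorithm}

\subsection{Heights and radii}

Fix a run of the algorithm. If a merge $m$ joins the {\em parts} $A$ and $B$, its {\em height} is $t_m=D(A,B)$ and its {\em weight} is $w_m=\min(|A|,|B|)$. It is classical that the heights never decrease during a run. Indeed, the Lance--Williams type formula \cite{LW}
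$$(|A|+|B|+|S|)\,D(A\cup B,S)=(|A|+|S|)D(A,S)+(|B|+|S|)D(B,S)-|S|D(A,B)$$
gives $D(A\cup B,S)\ge D(A,B)$ when $A,B$ is a cheapest pair.

\begin{definition}
{\bf (Live sets)} Let $t>0$. A partition of the run is a {\em $t$-partition} if all earlier merges have height at most $t$ and all later merges have height at least $t$. A member $A$ of a $t$-partition is {\em live at $t$}, and its {\em radius} is $r_t(A)=\sqrt{t/|A|}$.
\end{definition}

The earliest $t$-partition is $\cP_t$, obtained after all merges of height less than $t$. If $A$ is live at $T$ and $t\le T$, then $A$ is a union of members of $\cP_t$. We denote the collection of these members by $\cP_t(A)$. A number is called {\em dyadic} if it is an integer power of $2$. The next proposition is verified in Appendix A.

\begin{proposition}
\label{prop:basic}
\begin{description}
\item[(i)] (Separation) Distinct members $A,B$ of a $t$-partition satisfy $\|c_A-c_B\|\ge\max(r_t(A),r_t(B))$.
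\item[(ii)] (Surplus) $\Ward_K\le\sum_{T\ \mathrm{dyadic}}T\,(|\cP_T|-K)^+$.
\end{description}
\end{proposition}

By (i), each live set is surrounded by an open ball that contains no other centroid, and heavier sets have smaller balls. By (ii), it suffices to bound the number of surplus sets at each height.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend on $d$ and on the parameters named in each statement, but never on $\Omega$, $n$, $K$, the run, or the height.

\section{What do the sets of Ward's method look like?}
\label{sec:shape}

\subsection{Packing}

The radius of a set is defined without reference to where its points lie. Our first lemma shows that most of them are within a constant number of radii from the centroid. It also limits how many pieces the set can have at a lower height. We prove the two statements together in Appendix B, as each is needed for the other.

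\begin{lemma}
\label{lem:pack}
Let $0<\theta\le1/2$, $a=2-2\theta$ and $\beta=d/(d+a)$. There is $C=C(d,\theta)$ such that the following hold whenever $A$ is live at $T$ and $0<s,u\le1$.
\begin{description}
\item[(i)] $\sum_{x\in A}\|x-c_A\|^a\le C|A|\,r_T(A)^a$.
\item[(ii)] At most $C(s^{1-\theta}u^\theta)^{-\beta}$ sets $B\in\cP_{sT}(A)$ satisfy $u|A|/2<|B|\le u|A|$.
\item[(iii)] At most $C(s^{1-\theta}u^\theta)^{-\beta}$ merges $m\in\cM(A)$ satisfy $t_m\ge sT$ and $u|A|/2<w_m\le u|A|$.
\item[(iv)] $\sum_{m\in\cM(A)}t_m^{1-\theta}w_m^\theta\le C\,T^{1-\theta}|A|^\theta$.
\end{description}
In particular, the numbers in (ii) and (iii) are at most $Cs^{-q}u^{-\theta}$.
\end{lemma}

The parameter $\theta$ discounts very light outliers, which may add much to $W(A)$ while hardly moving $c_A$. For the same reason, we measure the extent of a set by its {\em spread} $\ell(A)$, the mean distance to its centroid. Appendix C derives the following bounds.

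\begin{lemma}
\label{lem:spread}
There is $C_0=C_0(d)$ such that the following hold whenever $A$ is live at $T$.
\begin{description}
\item[(i)] $\ell(A)\le C_0r_T(A)$.
\item[(ii)] For $0<\eta<1$, let $\cM_\eta$ consist of the merges in $\cM(A)$ with $t_m\ge\eta T$ and $w_m\ge\eta|A|$. Then
$$\ell(A)\le\Big(\frac1{|A|}\sum_{m\in\cM_\eta}t_m\Big)^{1/2}+C_0\eta^\kappa r_T(A).$$
\item[(iii)] For $0<s\le1$, $\sum_{B\in\cP_{sT}(A)}|B|\,r_{sT}(B)\le C_0s^\kappa|A|\,r_T(A)$.
\end{description}
\end{lemma}

\subsection{Hollow sets and solid sets}

Suppose that every point of a set $B$ lies next to the centroid of some much heavier set. Then $B$ is useless, since its points could be handed to those sets at almost no cost. Ward's method can still keep $B$, but by separation this requires the points of $B$ to be about one radius or more away from $c_B$. This motivates the next definition.

Fix $0<p<\log_32$. Put $\lambda=2^{1/p}-2>1$, and define $\epsilon\in(0,1/3)$ by $\lambda(1-3\epsilon)^3=1$.

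\begin{definition}
\label{def:solid}
{\bf (Hollow and solid sets)} A set $B$ that is live at $t$ is {\em hollow at $t$} if $\ell(B)\ge(1-2\epsilon)r_t(B)$. For $0<\tau\le1$, a set $A\in\cP_T$ is {\em $\tau$-solid} if there are $t\in[\tau T,T]$, a $t$-partition no later than $\cP_T$, and a member $B\subseteq A$ of that partition such that $|B|\ge\tau|A|$ and $B$ is not hollow at $t$.
\end{definition}

The following structural result, proved in Appendix D, is the heart of the paper.

\begin{theorem}
\label{thm:solid}
\begin{description}
\item[(i)] There is $c=c(d,p)>0$ with the following property. For every $0<s\le1$ there is $\tau=\tau(d,p,s)>0$ such that every $A\in\cP_T$ that is not $\tau$-solid satisfies $|\cP_{sT}(A)|\ge c\,s^{-p}$.
\item[(ii)] If $d\le3$ and $p=5/8$, there is an absolute constant $\tau>0$ such that every member of every $\cP_T$ is $\tau$-solid.
\end{description}
\end{theorem}

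Here is the intuition. A set that is hollow at $t$ has cost at least about $t$. Merging two hollow sets of equal cost can therefore at most triple that cost. If all the pieces of $A$ are hollow, their number must double each time the height is divided by $3$, which gives $s^{-\log_32}$ pieces at height $sT$. Packing allows only about $s^{-d/(d+2)}$ pieces, and $3/5<\log_32<4/6$.

\section{Performance guarantees}
\label{sec:guarantee}

\subsection{Comparison with a set of centers}

Let $O\subset\RR^d$ be any nonempty set of at most $K$ points, called {\em centers}.

\begin{definition}
{\bf (Close sets)} For $\delta>0$, a set $A\in\cP_T$ is {\em $\delta$-close} if at most $\delta|A|$ of its points $x$ satisfy $\dist(x,O)>\delta\, r_T(A)$. The number of members of $\cP_T$ that are not $\delta$-close is denoted by $Z_\delta(T)$.
\end{definition}

A $\delta$-close set is also $\delta'$-close for every $\delta'\ge\delta$. The sets that are not close can be paid for by the cost of the centers, at all heights together. This is shown in Appendix E.

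\begin{lemma}
\label{lem:far}
For every $\delta>0$,
$\sum_{T\ \mathrm{dyadic}}T\,Z_\delta(T)\le C(d,\delta)\sum_{x\in\Omega}\dist(x,O)^2$.
\end{lemma}

It remains to count the close sets. Appendices F and G prove the two parts of the next lemma.

\begin{lemma}
\label{lem:close}
\begin{description}
\item[(i)] For every $\tau$ there is $\delta=\delta(d,p,\tau)>0$ such that, for all $T$, at most $K$ members of $\cP_T$ are both $\tau$-solid and $\delta$-close.
\item[(ii)] There is $\delta=\delta(d)>0$ such that, for all $T$, at most $C(d)K$ members of $\cP_T$ are $\delta$-close.
\end{description}
\end{lemma}

It is essential that the bound in (i) is exactly $K$. The reason it holds is that a solid close set either has a center that no other set can claim, or lies near many centers that only a few other sets can claim.

\subsection{The approximation theorems}

We can now state our main result. It and the theorem after it are proved in Appendix H.

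\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that for $d\le3$, every data set in $\RR^d$, every run of Ward's method, and every $1\le K\le n$,
$$\Ward_K\le C\cdot\OPT_K .$$
\end{theorem}

For a positive semi-definite kernel, the dual $K$-sets iteration of \cite{CLCL} is the sequential $K$-means iteration, and it never raises the cost. It therefore inherits this guarantee when it is started from Ward's partition.

In higher dimensions there may be sets that are not solid. By Theorem \ref{thm:solid}(i), each of them uses up many merges, so the surplus still falls at a definite rate.

\begin{theorem}
\label{thm:all}
For every $d$ and every $\xi>\log_2(3/2)$, there is $C=C(d,\xi)$ such that for every data set in $\RR^d$, every run of Ward's method, and all $K\ge1$ and $j\ge0$ with $K+j\le n$,
$$\Ward_{K+j}\le C\Big(1+\frac{K}{j+1}\Big)^{\xi}\,\OPT_K .$$
\end{theorem}

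Taking $j=0$ gives the ratio $O(K^\xi)$, independently of $n$. Taking $j=\lfloor K/100\rfloor$ gives a constant ratio with at most $1.01K$ sets.

\section{A lower bound in fixed dimension}
\label{sec:lower}

The example of \cite{GRS} has heavy points, which stay apart, and light points, which merge in phases while their centroids move away from the heavy points. Each phase uses a new coordinate axis. We follow this scheme, but observe that an axis can be used again once the scale has grown enough. The heavy points then form a product of finite Cantor sets.

\begin{example}
\label{ex:cantor}
{\rm Let $1<b<3/2$ and $h>d$. Let $e_0,\ldots,e_{d-1}$ be the standard basis of $\RR^d$, and put $v_j=b^{j/2}e_{j\bmod d}$. For all choices of signs $\sigma_j\in\{-1,1\}$, place $M$ {\em heavy} points at $\sum_{j=0}^{h-1}\sigma_jv_j$, and place one {\em light} point at $\sum_{j=d}^{h-1}\sigma_jv_j$. Thus there are $2^h$ groups of heavy points and $2^{h-d}$ light points. Set $K=2^h$.}
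\end{example}

This example is analyzed in Appendix I.

\begin{theorem}
\label{thm:lower}
Let $R=b^{d/2}$ and $g=(R-2)/(R-1)$. Suppose that
\begin{equation}
\label{eq:cond}
R\ge3\quad\mbox{and}\quad g^2(1-R^{-2})>2(b-1).
\end{equation}
Then there are $C,c>0$, depending only on $b$ and $d$, such that for all $h>d$ and $M\ge C3^h$, every run of Ward's method on Example \ref{ex:cantor} satisfies
$$\Ward_K\ge c\,K^{\log_2b}\,\OPT_K>0 .$$
\end{theorem}

For $d=14$ and $b=1.3$, we have $R=1.3^7>6$ and $g>0.8$. Hence $g^2(1-R^{-2})>0.64\cdot35/36>0.6$, and (\ref{eq:cond}) holds. As $\log_21.3>0.378$, the ratio in $\RR^{14}$ is $\Omega(K^{0.378})$. It is also polynomial in $n$, since one can take $n=O(6^h)$.

For every fixed $b<3/2$, condition (\ref{eq:cond}) holds once $d$ is large. So the number $\log_2(3/2)$ in Theorem \ref{thm:all} is the best possible.

\section{Conclusions}

We showed that Ward's method is a constant-factor approximation for $K$-means at every level of its hierarchy when $d\le3$, and that it is not when $d\ge14$. We also showed that the supremum, over all fixed dimensions, of the exponent of $K$ in its worst-case ratio is $\log_2(3/2)$. Three questions remain.

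\noindent (i) {\em The critical dimension}: The largest dimension with a bounded ratio lies between $3$ and $13$. Definition \ref{def:solid} uses the mean distance to the centroid, whereas Example \ref{ex:cantor} has to control the minimum distance. A proof that uses the minimum distance might extend Theorem \ref{thm:main} to more dimensions.

\noindent (ii) {\em The constant}: Our constant results from a chain of packing arguments. We do not know the true worst-case ratio in the plane.

\noindent (iii) {\em General metrics}: The greedy rule is defined for every cohesion measure of \cite{CLCL}, but our proofs need centroids in a space of bounded dimension. They do not cover arbitrary metrics.

\section*{Appendix A}

We prove Proposition \ref{prop:basic}.

(i) The next merge is a cheapest one and has height at least $t$. By (\ref{eq:D}),
$$t\le D(A,B)\le\min(|A|,|B|)\,\|c_A-c_B\|^2 .$$

(ii) The cost $\Ward_K$ is the sum of the first $n-K$ heights. Exactly $(|\cP_t|-K)^+$ of these heights are at least $t$. Hence $\Ward_K=\int_0^\infty(|\cP_t|-K)^+dt$. The integrand is nonincreasing, so on $[T,2T]$ it is at most its value at $T$.

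We will often combine separation with the following fact, which is obtained by comparing volumes.

\begin{fact}
\label{fact:volume}
A ball of radius $Lr$ in $\RR^d$ contains at most $(2L+1)^d$ points whose pairwise distances are at least $r$.
\end{fact}

\section*{Appendix B}

We prove Lemma \ref{lem:pack}. Translate and scale so that $c_A=0$ and $T=|A|$. Then $r_T(A)=1$. Put
$$\Lambda=\frac1{|A|}\sum_{x\in A}\|x\|^a,\qquad v=s^{1-\theta}u^\theta\le1 .$$
We first bound the counts in terms of $\Lambda$, and then bound $\Lambda$ in terms of the counts.

{\em Counting sets.} Suppose that $N\ge1$ sets are counted in (ii). Their centroids are pairwise at least $\sqrt{s/u}$ apart. By convexity, $|B|\|c_B\|^a\le\sum_{x\in B}\|x\|^a$, so the sum of $\|c_B\|^a$ over these sets is at most $2\Lambda/u$. At least $N/2$ of them thus satisfy $\|c_B\|^a\le4\Lambda/(uN)$. Equivalently, $\|c_B\|\le L\sqrt{s/u}$ with $L^a=4\Lambda/(Nv)$. Fact \ref{fact:volume} gives $N\le2(2L+1)^d$. If $L\le1$, then $N\le C$. Otherwise $N\le C(\Lambda/(Nv))^{d/a}$. In both cases,
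\begin{equation}
\label{eq:count}
N\le C\big((1+\Lambda)/v\big)^\beta .
\end{equation}

{\em Counting merges.} For each merge counted in (iii), choose a part of size $w_m$. Any two sets of the run are nested or disjoint. A set of the run that properly contains a chosen part also contains the other part of that merge, and so has size more than $u|A|$. Hence the chosen parts are disjoint. Each is a union of members of $\cP_{sT}(A)$ of size at most $u|A|$. Applying (\ref{eq:count}) with $2^{-i}u$ in place of $u$, the total size of such members is at most
$$\sum_{i\ge0}2^{-i}u|A|\cdot C\big((1+\Lambda)2^{i\theta}/v\big)^\beta\le Cu|A|\big((1+\Lambda)/v\big)^\beta .$$
Each chosen part has size more than $u|A|/2$. So (\ref{eq:count}) also bounds the number in (iii).

A merge of positive height has {\em type} $(s,u)$ if $s,u\le1$ are dyadic, $sT\le t_m<2sT$, and $u|A|/2<w_m\le u|A|$. Summing over the types gives
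\begin{equation}
\label{eq:types}
\frac1{|A|}\sum_{m\in\cM(A)}t_m^{1-\theta}w_m^\theta\le C(1+\Lambda)^\beta\sum_{s,u}(s^{1-\theta}u^\theta)^{1-\beta}\le C(1+\Lambda)^\beta .
\end{equation}

{\em Bounding $\Lambda$.} We use a moment inequality of the von Bahr--Esseen kind \cite{BE}. Let $G(y)=a\|y\|^{a-2}y$, with $G(0)=0$. For all vectors $y,z$,
\begin{equation}
\label{eq:smooth}
\|y+z\|^a\le\|y\|^a+\langle G(y),z\rangle+6\|z\|^a .
\end{equation}
For $0<\|z\|\le\|y\|$, this follows from the concavity of $x\mapsto x^{a/2}$ and from $\|y\|^{a-2}\|z\|^2\le\|z\|^a$. For $\|z\|>\|y\|$, the left side is at most $4\|z\|^a$, and $|\langle G(y),z\rangle|\le2\|z\|^a$.

Let $m$ join $B$ and $B'$ into $S$, where $|B|=w_m$. Put $z=c_B-c_S$ and $z'=c_{B'}-c_S$. Then
\begin{equation}
\label{eq:step}
|B|z+|B'|z'=0,\qquad |B|\|z\|^2+|B'|\|z'\|^2=t_m .
\end{equation}
Since $a\ge1$, it follows that $|B'|\|z'\|^a\le|B|\|z\|^a\le t_m^{1-\theta}w_m^\theta$. Apply (\ref{eq:smooth}) with $y=c_S$ to $z$ and to $z'$. The linear terms cancel, and
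$$|B|\|c_B\|^a+|B'|\|c_{B'}\|^a\le|S|\|c_S\|^a+12\,t_m^{1-\theta}w_m^\theta .$$
Sum this over $\cM(A)$ and use $c_A=0$ and (\ref{eq:types}). We obtain $\Lambda\le C(1+\Lambda)^\beta$. As $\Lambda$ is finite and $\beta<1$, we have $\Lambda\le C$.

This is (i). Parts (ii)--(iv) now follow from (\ref{eq:count}) and (\ref{eq:types}). The last assertion holds because $(1-\theta)\beta=ad/(2d+2a)\le q$ and $\theta\beta\le\theta$.

\section*{Appendix C}

We prove Lemma \ref{lem:spread}. Apply Lemma \ref{lem:pack} with $\theta=1/2$. Part (i) is immediate. Moreover, each of the two numbers counted there, multiplied by $\sqrt{su}$, is at most $C(su)^\kappa$. Write $r=r_T(A)$.

(ii) In the notation of (\ref{eq:step}), let $f_m:A\to\RR^d$ equal $z$ on $B$, $z'$ on $B'$, and $0$ elsewhere. Then $x-c_A=\sum_{m\in\cM(A)}f_m(x)$. These functions are pairwise orthogonal: either two of them have disjoint supports, or one is constant on the support of the other, and each has sum zero. By (\ref{eq:step}),
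$$\sum_x\|f_m(x)\|^2=t_m,\qquad\sum_x\|f_m(x)\|\le2\sqrt{t_mw_m}.$$
Use the Cauchy--Schwarz inequality for the sum over $\cM_\eta$ and the triangle inequality for the other merges. This gives
$$\ell(A)\le\Big(\frac1{|A|}\sum_{m\in\cM_\eta}t_m\Big)^{1/2}+\frac2{|A|}\sum_{m\notin\cM_\eta}\sqrt{t_mw_m}.$$
A merge of type $(s,u)$ has $\sqrt{t_mw_m}\le\sqrt{2su}\,|A|r$. If it is not in $\cM_\eta$, then $\min(s,u)<2\eta$. The sum of $(su)^\kappa$ over these types is at most $C\eta^\kappa$.

(iii) A set with $u|A|/2<|B|\le u|A|$ has $|B|r_{sT}(B)\le\sqrt{su}\,|A|r$. Summing over dyadic $u\le1$ gives the claim.

\section*{Appendix D}

We prove Theorem \ref{thm:solid}. In this appendix, $C$ and $c$ depend only on $d$ and $p$. Choose $\eta\in(0,1)$ with $C_0\eta^\kappa\le\epsilon$. Then choose $\theta\in(0,1/2]$ with $\eta^\theta\ge1-3\epsilon$. Define the discounted cost
$$U(B)=\sum_{m\in\cM(B)}t_mw_m^\theta .$$
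If $B$ is live at $t$, then $t_m\le t$ on $\cM(B)$, and Lemma \ref{lem:pack}(iv) gives
\begin{equation}
\label{eq:Uup}
U(B)\le Ct|B|^\theta .
\end{equation}
If $B$ is also hollow at $t$, then Lemma \ref{lem:spread}(ii) shows that the merges in $\cM(B)$ of weight at least $\eta|B|$ have total height at least $(1-3\epsilon)^2t$. Therefore
\begin{equation}
\label{eq:Ulow}
U(B)\ge(1-3\epsilon)^3t|B|^\theta=t|B|^\theta/\lambda .
\end{equation}

The function $(1+z^p)^{1/p}$ is concave on $[0,1]$, as its derivative $(1+z^{-p})^{1/p-1}$ is decreasing. It lies above its chord $1+(1+\lambda)z$. By homogeneity, for all $x,y\ge0$,
\begin{equation}
\label{eq:three}
\big(x+y+\lambda\min(x,y)\big)^p\le x^p+y^p .
\end{equation}

Let $\tau\le s$, and suppose that $A\in\cP_T$ is not $\tau$-solid. Consider a merge $m\in\cM(A)$ with $t_m\ge sT$ and with parts $B,B'$. We have $U(B\cup B')=U(B)+U(B')+t_mw_m^\theta$.

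Suppose that $w_m\ge\tau|A|$. The partition just before $m$ is a $t_m$-partition earlier than $\cP_T$, so both parts are hollow at $t_m$. By (\ref{eq:Ulow}), $t_mw_m^\theta\le\lambda\min(U(B),U(B'))$. Then (\ref{eq:three}) gives
$$U(B\cup B')^p\le U(B)^p+U(B')^p .$$
If instead $w_m<\tau|A|$, the same inequality holds with the additional term $(Tw_m^\theta)^p$ on the right, because $p<1$.

These merges are exactly the ones that combine the members of $\cP_{sT}(A)$ into $A$. Also, $A$ itself is hollow at $T$. Adding the inequalities, and using (\ref{eq:Ulow}) for $A$ and (\ref{eq:Uup}) for the members of $\cP_{sT}(A)$, we obtain
$$\lambda^{-p}\le\Big(\frac{U(A)}{T|A|^\theta}\Big)^p\le Cs^p\sum_{B\in\cP_{sT}(A)}\Big(\frac{|B|}{|A|}\Big)^{\theta p}+\sum_{\substack{m\in\cM(A)\\ t_m\ge sT,\ w_m<\tau|A|}}\Big(\frac{w_m}{|A|}\Big)^{\theta p}.$$
Apply Lemma \ref{lem:pack} with $\theta p/2$ in place of $\theta$, and sum over the dyadic weight classes. The last sum is at most $Cs^{-q}\tau^{\theta p/2}$. Choose $\tau$ so small that this is at most $\lambda^{-p}/2$. Then
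\begin{equation}
\label{eq:branch}
\sum_{B\in\cP_{sT}(A)}\Big(\frac{|B|}{|A|}\Big)^{\theta p}\ge c\,s^{-p},
\end{equation}
where $c$ does not depend on $s$. Each term is at most $1$, which proves (i).

The same application of Lemma \ref{lem:pack} bounds the left side of (\ref{eq:branch}) by $Cs^{-q}$. The value $p=5/8$ is allowed because $3^5<2^8$. For $d\le3$ we have $q\le3/5<p$. So (\ref{eq:branch}) is impossible when $s$ is a sufficiently small absolute constant. The corresponding $\tau$ proves (ii).

\section*{Appendix E}

We prove Lemma \ref{lem:far}. For a data point $x$, write $r_t(x)=r_t(B)$, where $B$ is the member of $\cP_t$ containing $x$. By Lemma \ref{lem:spread}(iii), every $A\in\cP_T$ satisfies
$$\sum_{x\in A}\sum_{i\ge0}r_{2^{-i}T}(x)\le C|A|r_T(A).$$
With $H=2C/\delta$, all but at most $\delta|A|/2$ points $x\in A$ therefore satisfy
\begin{equation}
\label{eq:regular}
\sum_{i\ge0}r_{2^{-i}T}(x)\le Hr_T(x).
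\end{equation}
Say that $x$ {\em pays} at a dyadic height $T$ if (\ref{eq:regular}) holds and $\dist(x,O)>\delta r_T(x)$. Its payment is $r_T(x)^2$. If $A\in\cP_T$ is not $\delta$-close, at least $\delta|A|/2$ of its points pay $T/|A|$ each. The total of all payments is thus at least $\frac\delta2\sum_TTZ_\delta(T)$.

Now fix a point $x$ that pays at some height. Since $r_T(x)\ge\sqrt{T/n}$, there is a largest height $T^*$ at which it pays. Using (\ref{eq:regular}) at $T^*$, its total payment is at most
$$\Big(\sum_{i\ge0}r_{2^{-i}T^*}(x)\Big)^2\le H^2r_{T^*}(x)^2\le(H/\delta)^2\,\dist(x,O)^2 .$$
Summing over $x$ proves the lemma.

\section*{Appendix F}

We prove Lemma \ref{lem:close}(i). The first step is to show that two sets cannot both be concentrated at the same location.

\begin{lemma}
\label{lem:hold}
For every $\eta\in(0,1)$, the following is true for all sufficiently small $\delta$, depending only on $d$ and $\eta$. Say that $A\in\cP_T$ {\em holds} $o\in\RR^d$ if at least $\eta|A|$ points of $A$ are within $\delta r_T(A)$ of $o$. Then no $o$ is held by two members of $\cP_T$.
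\end{lemma}

\noindent{\bf Proof.}
Let $J$ be an integer to be chosen, and let $\delta\le2^{-J/2}/4$. Suppose that $A$ holds $o$, and let $Y$ be the set of its points within $\delta r_T(A)$ of $o$. Consider the $J$ heights $t=2^{-i}T$ with $0\le i<J$. Call such a height {\em bad} for $A$ if
$$\alpha_B:=\|c_B-o\|/r_t(B)\ge1/2\quad\mbox{for every }B\in\cP_t(A).$$
We claim that the number of bad heights is at most some $J_0(d,\eta)$ that does not depend on $J$.

Let $t$ be bad. For $B\in\cP_t(A)$ we have $\delta r_T(A)\le r_t(B)/4$, so every $x\in Y\cap B$ satisfies $\|x-c_B\|\ge\alpha_Br_t(B)/2$. Call $B$ {\em dense} if $|Y\cap B|\ge\eta|B|/2$. The dense sets have total size at least $\eta|A|/2$. Each of them satisfies
\begin{equation}
\label{eq:dense}
\ell(B)\ge\eta\alpha_Br_t(B)/4\ge\eta r_t(B)/8 .
\end{equation}
By Lemma \ref{lem:spread}(i), a dense set has $\alpha_B\le4C_0/\eta$. Separation and Fact \ref{fact:volume} then show that, for any $w$, at most $N=N(d,\eta)$ dense sets have size in $(w/2,w]$. So the largest dense set $B$ has $|B|\ge\eta_1|A|$, where $\eta_1=\eta/(4N)$.

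Choose $\eta_2\in(0,1)$ with $C_0\eta_2^\kappa<\eta/8$. By (\ref{eq:dense}) and Lemma \ref{lem:spread}(ii), $\cM(B)$ contains a merge with
$$\eta_2t\le t_m\le t,\qquad w_m\ge\eta_1\eta_2|A| .$$
By induction on the merges, a set $S$ of the run with $|S|\ge w$ contains at most $|S|/w-1$ merges of weight at least $w$. Hence $\cM(A)$ has at most $1/(\eta_1\eta_2)$ merges of the above weight. Each can serve at most $1+\log_2(1/\eta_2)$ of the heights $t$. This proves the claim.

Take $J>2J_0$. If two sets $A\ne A'$ held $o$, some height $t$ would be bad for neither. There would be $B\in\cP_t(A)$ and $B'\in\cP_t(A')$ with $\|c_B-c_{B'}\|<(r_t(B)+r_t(B'))/2$. This contradicts separation. \hfill$\blacksquare$

\medskip
We turn to Lemma \ref{lem:close}(i). Write $r(A)=r_T(A)$. For each $\tau$-solid $A\in\cP_T$, fix a height $t$, a $t$-partition, and a set $B$ as in Definition \ref{def:solid}. Define
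$$Y_A=\{x\in B:\|x-c_B\|\le(1-\epsilon)r_t(B)\},\qquad V_A=\{z\in\RR^d:\|z-c_B\|\le(1-\epsilon/2)r_t(B)\}.$$
As $B$ is not hollow, Markov's inequality gives $|Y_A|\ge\epsilon|B|\ge\epsilon\tau|A|$. Moreover,
$$\sqrt\tau\,r(A)\le r_t(B)\le r(A)/\sqrt\tau,\qquad\|c_B-c_A\|\le\ell(A)/\tau\le C_0r(A)/\tau .$$
Thus $V_A$ lies within distance $C_1r(A)$ of $c_A$, where $C_1=(C_0+1)/\tau$.

{\em The balls have bounded overlap.} Suppose that $V_A$ meets $V_{A'}$, where $A'\ne A$. The $t$-partition chosen for $A$ refines $\cP_T$, so $A'$ is a union of its members. By convexity, one of these members $B'$ satisfies $\|c_{B'}-c_{A'}\|\le\ell(A')\le C_0r(A')$. Separation and the triangle inequality give
$$r_t(B)\le\|c_B-c_{B'}\|\le(1-\epsilon/2)r_t(B)+(C_1+C_0)r(A').$$
Hence $r(A)\le C_2r(A')$, where $C_2=2(C_0+C_1)/(\epsilon\sqrt\tau)$. By symmetry, $r(A')\le C_2r(A)$. For a fixed $A$, the centroids of all such $A'$ lie within $C_1(1+C_2)r(A)$ of $c_A$ and are pairwise at least $r(A)/C_2$ apart. By Fact \ref{fact:volume}, there is $L=L(d,p,\tau)$ such that each ball meets at most $L$ of the balls, counting itself. In particular, each center lies in at most $L$ balls.

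{\em Counting.} Put $\eta=\epsilon\tau/(4L)$, and take $\delta\le\epsilon\tau/2$ small enough for Lemma \ref{lem:hold}. Consider the sets that are both $\tau$-solid and $\delta$-close. If such a set $A$ holds a center in $V_A$, let it {\em reserve} one such center. Suppose that $N_1$ of the sets reserve a center and $N_2$ do not. By Lemma \ref{lem:hold}, the $N_1$ reserved centers are distinct.

Let $A$ be one of the other $N_2$ sets. At least $(\epsilon\tau-\delta)|A|\ge2L\eta|A|$ points of $Y_A$ are within $\delta r(A)$ of a center. Every such center lies in $V_A$, since $\delta r(A)\le\epsilon r_t(B)/2$. It is not held by $A$, so it accounts for fewer than $\eta|A|$ of these points. Thus $V_A$ contains at least $2L$ centers. At most $L$ of them are reserved, because a reserved center lies in the ball of the set that reserves it.

Each of the $N_2$ balls therefore contains at least $L$ unreserved centers, and each center lies in at most $L$ balls. It follows that $N_2\le|O|-N_1$, and so $N_1+N_2\le K$.

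\section*{Appendix G}

We prove Lemma \ref{lem:close}(ii). Let $A\in\cP_T$ and $r=r_T(A)$. Lemma \ref{lem:pack}(i) with $a=3/2$ and H\"older's inequality give, for every $E\subseteq A$,
$$\sum_{x\in E}\|x-c_A\|\le C_3(|E|/|A|)^{1/3}|A|r .$$
Choose $0<\delta\le1/8$ with $C_3(2\delta)^{1/3}\le1/8$, and put $L=C_0/\delta+1$.

Suppose that $A$ is $\delta$-close. Let $S$ consist of its points that are within $\delta r$ of $O$ and within $C_0r/\delta$ of $c_A$. By Lemma \ref{lem:spread}(i), $|A\setminus S|\le2\delta|A|\le|A|/4$. Since the vectors $x-c_A$ sum to zero over $A$, the inequality above gives $\|c_S-c_A\|\le r/6$. Let $O_A$ be the set of centers within $Lr$ of $c_A$. Every point of $S$ is within $r/8$ of $O_A$.

If $O_A$ has diameter at most $r/8$, then any $o\in O_A$ satisfies $\|c_A-o\|\le r/6+r/4<r/2$. By separation, a given center has this property for at most one $A$. So there are at most $K$ sets of this kind.

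To count the other sets, order the centers $o_1,o_2,\ldots$ by farthest-first traversal \cite{Gonzalez}. Put $\rho_1=\infty$ and $\rho_j=\dist(o_j,\{o_1,\ldots,o_{j-1}\})$. The numbers $\rho_j$ are nonincreasing, and every center is within $r/16$ of $\{o_j:\rho_j>r/16\}$. If two centers of $O_A$ are more than $r/8$ apart, they are within $r/16$ of distinct members $o_i,o_j$ of this set, where $i<j$. Then
$$\|c_A-o_j\|\le(L+1)r,\qquad r/16<\rho_j\le2(L+1)r .$$
For a fixed $j$, these conditions determine $r$ up to a constant factor. By separation and Fact \ref{fact:volume}, at most $C(d)$ members of $\cP_T$ satisfy them. Summing over $j$ completes the proof.

\section*{Appendix H}

We prove Theorems \ref{thm:main} and \ref{thm:all}. Let $O$ be the set of centroids of an optimal partition into $K$ sets, so that $\sum_x\dist(x,O)^2\le\OPT_K$. Put $X(T)=(|\cP_T|-K)^+$. Below, $T$ is always dyadic.

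\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}.}
Take $p=5/8$, take $\tau$ from Theorem \ref{thm:solid}(ii), and take $\delta$ from Lemma \ref{lem:close}(i). Every member of $\cP_T$ is $\tau$-solid, so at most $K$ members are $\delta$-close. Hence $X(T)\le Z_\delta(T)$. Proposition \ref{prop:basic}(ii) and Lemma \ref{lem:far} give
$$\Ward_K\le\sum_TT\,Z_\delta(T)\le C\cdot\OPT_K .$$
\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:all}.}
If $\OPT_K=0$, the data points occupy at most $K$ locations, and the first $n-K$ merges have height $0$. So assume that $T_0=\OPT_K/K>0$.

Put $p'=1/(1+\xi)$. Then $p'<\log_32$, and we fix $p\in(p',\log_32)$. With $c$ from Theorem \ref{thm:solid}(i), choose a dyadic $s<1$ such that $cs^{-p}-1\ge s^{-p'}$. Take the corresponding $\tau$, and take $\delta$ small enough for both parts of Lemma \ref{lem:close}.

Each member of $\cP_T$ that is not $\tau$-solid contains at least $s^{-p'}+1$ members of $\cP_{sT}$. There are thus at most $s^{p'}(|\cP_{sT}|-|\cP_T|)$ such members. If $X(T)>0$, this number is at most $s^{p'}X(sT)$. The two parts of Lemma \ref{lem:close} now yield
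\begin{equation}
\label{eq:rec}
X(T)\le s^{p'}X(sT)+Z_\delta(T),\qquad X(T)\le CK+Z_\delta(T).
\end{equation}
Lemma \ref{lem:far} gives $Z_\delta(T)\le CKT_0/T$.

Let $\phi(T)=(T/T_0)^{p'}X(T)/K$. For $T_0\le T<T_0/s$, the second inequality in (\ref{eq:rec}) gives $\phi(T)\le C$. For $T\ge T_0/s$, the first gives $\phi(T)\le\phi(sT)+C(T/T_0)^{p'-1}$. As $p'<1$, the added terms form a convergent geometric series. Hence
$$X(T)\le C_4K(T_0/T)^{p'}\qquad\mbox{for all }T\ge T_0 .$$
Put $T_1=T_0(C_4K/(j+1))^{1/p'}$. Since $X(T)$ is an integer, $X(T)\le j$ whenever $T\ge T_0$ and $T>T_1$. Proposition \ref{prop:basic}(ii), applied with $K+j$ in place of $K$, gives
\begin{align*}
\Ward_{K+j}&\le\sum_{T<T_0}T\big(CK+Z_\delta(T)\big)+\sum_{T_0\le T\le T_1}C_4KT_0(T/T_0)^{1-p'}\\
&\le C\cdot\OPT_K\Big(1+\Big(\frac K{j+1}\Big)^{(1-p')/p'}\Big).
\end{align*}
Finally, $(1-p')/p'=\xi$. \hfill$\blacksquare$

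\section*{Appendix I}

We prove Theorem \ref{thm:lower}. Write $a_j=b^{j/2}$, so that $a_{j+d}=Ra_j$. Since $1-\sum_{i\ge1}R^{-i}=g$, any finite sum satisfies
\begin{equation}
\label{eq:digits}
|\omega_0a_j+\omega_1a_{j-d}+\omega_2a_{j-2d}+\cdots|\ge g|\omega_0|a_j\qquad\mbox{if }|\omega_i|\le|\omega_0|\mbox{ for all }i.
\end{equation}
As $R\ge3$, we have $g\ge1/2$ and $gR>1$. In particular, the $2^h$ heavy locations are pairwise at least $2g\ge1$ apart.

For $d\le i\le h$, a {\em level-$i$ set} consists of the $2^{i-d}$ light points with prescribed signs $\sigma_i,\ldots,\sigma_{h-1}$. Its centroid is $\sum_{j\ge i}\sigma_jv_j$. Two level-$i$ sets are {\em siblings} if their signs differ only in $\sigma_i$. Their centroids are $2a_i$ apart, and merging them has height
$$H_i=2\cdot2^{i-d}b^i .$$
We compare $H_i$ with the three other kinds of merges.

{\em Two light sets.} Consider disjoint sets, each of level $i$ or $i+1$, that are not level-$i$ siblings. Their signs disagree at some index larger than $i$. Let $j$ be the largest such index, and look at coordinate $j\bmod d$. If $j<i+d$, the centroids differ there by exactly $2a_j>2a_i$. Otherwise, by (\ref{eq:digits}), they differ by at least $2ga_j\ge2gRa_i>2a_i$. Both sets have at least $2^{i-d}$ points, so merging them costs more than $H_i$.

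{\em A light set and a heavy group.} The difference between the centroid of a level-$i$ set and any heavy location is $\sum_j\omega_jv_j$, where $\omega_j\in\{0,\pm2\}$ for $j\ge i$ and $\omega_j=\pm1$ for $j<i$. Let $i-d\le j<i$. In coordinate $j\bmod d$, the nonzero coefficient of largest index has index at least $j$ and has the largest absolute value. By (\ref{eq:digits}), this coordinate has absolute value at least $ga_j$. The squared distance is therefore at least
$$g^2\sum_{j=i-d}^{i-1}b^j=2\mu b^i,\qquad\mbox{where }\mu=\frac{g^2(1-R^{-2})}{2(b-1)}>1 .$$
Merging the level-$i$ set with the $M$ points at that location costs at least $\mu H_iM/(M+2^h)$. This exceeds $H_i$ when $M\ge C3^h$ with $C$ large. In the same way, the cost for a level-$(i+1)$ set exceeds $H_{i+1}>H_i$.

{\em Two heavy groups.} Merging them costs at least $M/2$. This exceeds every $H_i$ when $C$ is large, since $2b<3$.

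Consequently, every run first merges the coincident heavy points at height $0$. Then, for $i=d,\ldots,h-1$ in turn, it merges all pairs of level-$i$ siblings and nothing else. At the end of these phases there are $K+1$ sets. Thus
$$\Ward_K\ge H_{h-1}=2^{h-d}b^{h-1}.$$
On the other hand, every light point has a heavy location at squared distance $\sum_{j<d}b^j\le b^d/(b-1)$. Using the $K$ heavy locations as centers gives $\OPT_K\le2^{h-d}b^d/(b-1)$. Also, $\OPT_K>0$ because there are more than $K$ distinct locations. Therefore
$$\frac{\Ward_K}{\OPT_K}\ge\frac{b-1}{b^{d+1}}\,b^h=\frac{b-1}{b^{d+1}}\,K^{\log_2b}.$$

\end{document}
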